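\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\XN}{\mathbf{X}_N}
\newcommand{\id}{\mathrm{id}}

\title{A Short Stability Proof for Learning Economic Model Predictive
Control via Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the learning economic model predictive controller of Xiong, He and Du is recursively feasible and input-to-state stable (ISS) with respect to its prediction error bound. The hypotheses are those of the original proof: a piecewise smooth predictor, a sufficiently small error bound, Lipschitz auxiliary costs with terminal conditions, and a class-$\Kinf$ bound on the optimal inputs near the steady state. The original argument relies on the ISS-Lyapunov theorem and on a local-to-global construction of comparison functions. We replace them by a four-sentence averaging argument and a linear growth estimate, and obtain the ISS bound in closed form. The same averaging argument shows that the bound on the optimal inputs is needed only at the initial time, and not at all if the first optimization is initialized differently. Two analytical examples show the role of the hypotheses.
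\end{abstract}

\noindent\textbf{Keywords:} Economic predictive control $\cdot$ Learning control $\cdot$ Recursive feasibility $\cdot$ Input-to-state stability

\section{Introduction}

Economic Model Predictive Control (EMPC) chooses its inputs by minimizing an operating cost. Such a cost need not penalize the distance to a steady state, so stability has to come from somewhere else.

One source of stability is dissipativity \cite{angeli}. Another is a constraint that forces an auxiliary tracking cost to decrease. He et al.\ \cite{he2015,he2016} developed constraints of this kind, and bounded disturbances were treated in \cite{he2019}. For robustness, Limon et al.\ \cite{limon} combined Lipschitz constraint tightening with two nested terminal sets. Lazar and Heemels \cite{lazar} covered discontinuous models by tightening each region of continuity separately.

Xiong, He and Du \cite{xhd} brought these tools to unknown plants. Their Learning EMPC (LEMPC) uses a discontinuous predictor obtained by Clustering and Kernel-based Lipschitz Regression (CKLR). Their main result \cite[Theorems 3 and 4]{xhd} is recursive feasibility and Input-to-State Stability (ISS), under terminal conditions, a small prediction error and a bound on the optimal inputs. The proof takes an error propagation lemma from \cite{lazar}. It then bounds the auxiliary cost near the origin by a recursion on comparison functions, extends this bound by \cite[Proposition B.25]{rmd}, and applies the ISS-Lyapunov theorem of Jiang and Wang \cite{jw}.

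Much of the work lies inside the last citation. Its proof \cite[Lemma 3.5]{jw} modifies the decrease rate to make a scalar comparison map monotone, constructs an invariant sublevel set, and uses a comparison lemma outside that set. Versions for discontinuous dynamics are given in \cite{gk,gw}. The proof in \cite{gw} follows the same route, and the recent treatment in \cite{farzin} also uses the monotone modification and a comparison sequence. He et al.\ \cite{filters} avoid an upper bound on the auxiliary cost by switching to a local controller, but their theorems concern undisturbed systems. We know of no other proof of the result of \cite{xhd}.

This paper works directly with the sequence of auxiliary costs. Since the costs are nonnegative, they cannot fall by much at every step up to time $k$. Take the last step at which they fail to do so. The state, and hence the cost, is small at that step, and the cost decreases at all later steps up to $k$. Written with constants, this observation is already the ISS estimate.

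The contributions are the following.

1) Under the hypotheses used in \cite{xhd}, ISS is proved with a closed-form bound (Theorem~\ref{thm:iss}). No monotone comparison map, invariant sublevel set, comparison lemma or extension result is needed.

2) The proof is self-contained: it uses only elementary calculus. Its feasibility part (Theorem~\ref{thm:feas}) is the shift argument of \cite{limon,lazar,xhd}, for which we claim no novelty. It is given in full, with one inclusion of balls in place of the cited propagation lemma.

3) The bound on the optimal inputs, which \cite[Remark 3]{xhd} describes as difficult to verify, is shown to be needed only at time zero. With a different initialization it can be dropped (Theorem~\ref{thm:ext}). This addition is not used in the main proof.

Section 2 states the problem and proves the averaging lemma. Section 3 describes the predictor. Section 4 recalls the controller and proves the theorems. Section 5 contains the examples, and Section 6 concludes.

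\medskip\noindent
\textit{\textbf{Notation:}} $I_a^b$ denotes the integers from $a$ to $b$, $\|\cdot\|$ the Euclidean norm or its induced norm, and $B(x,r)$ the closed ball with center $x$ and radius $r$. Empty sums are zero, $0^0=1$, and $\id$ is the identity map. The class $\Kinf$ consists of the increasing homeomorphisms of $[0,\infty)$; it is closed under sums, positive multiples, compositions and inverses. A function $\beta(s,k)$ is of class $\mathcal{KL}$ if it is continuous and strictly increasing in $s$, vanishes at $s=0$, and is nonincreasing in $k$ with limit zero.

\section{Problem description and preliminary}

The plant and its constraint are
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k,u_k)+\delta_k,\qquad (x_k,u_k)\in\Z,\qquad k\ge0,
\end{equation}
where $f$ is unknown, $\|\delta_k\|\le\bar\delta$, and $\Z\subset\R^n\times\R^m$ is a compact neighborhood of the origin. The controller measures $x_k$ and has a predictor $\hat f$. From its point of view the disturbance is the prediction error $x_{k+1}-\hat f(x_k,u_k)$, whose norm is bounded by a number $\bar\mu$.

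\begin{definition}[cf.\ \cite{jw}]
The closed-loop system is ISS in a set $X$ with respect to $\bar\mu$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\Kinf$ such that every trajectory with $x_0\in X$ satisfies
\begin{equation}\label{eq:iss}
\|x_k\|\le\beta(\|x_0\|,k)+\gamma(\bar\mu),\qquad k\ge0.
\end{equation}
\end{definition}

Since $\Z$ is bounded, it matters that $\beta$ and $\gamma$ are not fitted to the value of $\bar\mu$. That value will not enter our formulas for them.

The following lemma takes the place of the ISS-Lyapunov theorem.

\begin{lemma}\label{lem:avg}
Let $d\ge0$ and $\psi\in\Kinf$. Let $W_0,W_1,\dots$ be nonnegative numbers, and put $D_k=W_k+d-W_{k+1}$. If $D_k\ge0$ and $W_k\le\psi(D_k)$ for all $k$, then
\begin{equation}
W_k\le d+\psi\Big(d+\frac{W_0}{k+1}\Big),\qquad k\ge0.
\end{equation}
\end{lemma}

\begin{proof}
By telescoping, the average of $D_0,\dots,D_k$ is at most $\theta=d+W_0/(k+1)$. So there is a last $t\in I_0^k$ with $D_t\le\theta$. For $s\in I_{t+1}^k$ we have $D_s>d$, that is, $W_{s+1}<W_s$, while $D_t\ge0$ gives $W_{t+1}\le W_t+d$. Hence $W_k\le W_t+d\le\psi(\theta)+d$.
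\end{proof}

\begin{remark}
Finding a good time by summing a dissipation inequality is an old device. It is used in ISS theory \cite{sontag} and for the recursive inequalities of Alber and coauthors, whose quantitative theory is developed in \cite{pw,np}. Lemma~\ref{lem:avg} is a variant of it. Taking the \emph{last} good time removes the invariance argument, and letting the threshold depend on $k$ yields the transient term and the gain together.
\end{remark}

\section{CKLR-based predictor}

The CKLR method \cite{xhd} partitions $\Z$ into disjoint cells $\Z_1,\dots,\Z_K$. On $\Z_j$ the predictor $\hat f$ equals a finite Gaussian kernel expansion $\hat f_j$. For our purposes the $\hat f_j:\R^{n+m}\to\R^n$ may be any continuously differentiable maps, and $\hat f$ may jump between cells. As in \cite{xhd}, the economically optimal steady state of $\hat f$ is taken as the origin and is assumed to be interior to a cell. In particular $\hat f(0,0)=0$.

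We need two properties of $\hat f$. First, let $L=\max_j\sup_{w\in\Z_j}\|\partial_x\hat f_j(w)\|$, where $w=(x,u)$. By the mean value inequality,
\begin{equation}\label{eq:lip}
\hat f(\cdot,u)\text{ is $L$-Lipschitz on }B(x,r)\text{ whenever }B(x,r)\times\{u\}\text{ lies in one cell.}
\end{equation}
Second, there is a constant $c\ge1$ such that
\begin{equation}\label{eq:growth}
\|\hat f(x,u)\|\le c\max\{\|x\|,\|u\|\},\qquad (x,u)\in\Z.
\end{equation}
Near the origin this holds because $\hat f$ is differentiable and vanishes at the origin. Elsewhere it holds because $\hat f$ is bounded on $\Z$.

\begin{assumption}\label{as:err}
The number $\bar\mu$ satisfies $\|f(w)+\delta-\hat f(w)\|\le\bar\mu$ for all $w\in\Z$ and $\|\delta\|\le\bar\delta$.
\end{assumption}

This is the meaning of $\bar\mu$ in \cite{xhd}. There, $f$ is also assumed to be $L_f$-Lipschitz, which serves only to compute such a number. Indeed, let $w^*$ be a sample in the cell of $w$ whose recorded successor is fitted within $\bar\delta_s$, and let $\hat L$ be a Lipschitz constant of $\hat f$ on that cell. The triangle inequality bounds the error at $w$ by $(L_f+\hat L)\|w-w^*\|+2\bar\delta+\bar\delta_s$. Our proofs do not depend on how $\bar\mu$ is obtained.

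\section{LEMPC algorithm}

Subsections 4.1 and 4.2 recall the design of \cite{xhd}. Subsection 4.3 proves its guarantees, and Subsection 4.4 weakens one hypothesis.

\subsection{Constraint tightening}

Fix a horizon $N\ge1$ and define
\begin{equation}
r_i=\bar\mu\sum_{p=0}^{i-1}L^p,\qquad
\bar\Z_i=\big\{(x,u):B(x,r_i)\times\{u\}\subseteq\Z_j\text{ for some }j\big\}.
\end{equation}
These are the Pontryagin differences in \cite[Eq.\ (27)]{xhd}, written out. They satisfy $\Z=\bar\Z_0\supseteq\bar\Z_1\supseteq\cdots$.

\subsection{Controller design}

The controller uses an auxiliary stage cost $L_a$, a terminal cost $E_a$, and the sets
\[
X_f=\{x:E_a(x)\le\alpha_N\}\subseteq X_p=\{x:E_a(x)\le\alpha_p\},\qquad 0<\alpha_N\le\alpha_p.
\]

\begin{assumption}\label{as:term}
The function $E_a$ is continuous and positive definite, and it is $c_E$-Lipschitz on $X_p$, with $c_E>0$. On $\Z$, the function $L_a$ is $c_L$-Lipschitz in $x$ and satisfies
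\begin{equation}\label{eq:La}
\gamma_0(\|x\|)\le L_a(x,u)\le\gamma_1(\|x\|)+\gamma_2(\|u\|)
\end{equation}
for some $\gamma_0,\gamma_1,\gamma_2\in\Kinf$. There is a feedback $\kappa$ such that, for every $x\in X_p$, the point $x^+=\hat f(x,\kappa(x))$ satisfies
\begin{equation}\label{eq:term}
(x,\kappa(x))\in\bar\Z_{N-1},\qquad x^+\in X_f,\qquad L_a(x,\kappa(x))+E_a(x^+)\le E_a(x).
\end{equation}
\end{assumption}

A state $x$ and a sequence $\bu=(v_0,\dots,v_{N-1})$ determine the predictions $z_0=x$ and $z_{i+1}=\hat f(z_i,v_i)$. We call $\bu$ \emph{admissible at $x$} if $(z_i,v_i)\in\bar\Z_i$ for $i\in I_0^{N-1}$ and $z_N\in X_f$. Let $\XN$ be the set of states at which some sequence is admissible. For an economic stage cost $L_e$, put
\[
J_e(x,\bu)=\sum_{i=0}^{N-1}L_e(z_i,v_i),\qquad
J_a(x,\bu)=\sum_{i=0}^{N-1}L_a(z_i,v_i)+E_a(z_N).
\]
The auxiliary and economic problems at time $k$ are
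\begin{gather}
V_a^*(x_k)=\min\{J_a(x_k,\bu):\bu\text{ admissible at }x_k\},\label{eq:aux}\\
\bu_k^*\in\arg\min\{J_e(x_k,\bu):\bu\text{ admissible at }x_k,\ J_a(x_k,\bu)\le\Pi_k\}.\label{eq:eco}
\end{gather}
As in \cite{xhd}, the algorithm presupposes that these minima are attained when the problems are feasible. Denote the inputs and predictions of $\bu_k^*$ by $u_{i|k}^*$ and $x_{i|k}^*$, and set
\[
W_k=J_a(x_k,\bu_k^*),\qquad \ell_k=L_a(x_k,u_{0|k}^*),\qquad
\chi=c_EL^{N-1}+c_L\sum_{i=0}^{N-2}L^i,\qquad d=\chi\bar\mu.
\]
Note that $\gamma_0(\|x_k\|)\le\ell_k\le W_k$. For a parameter $\alpha\in(0,1]$, the contraction level is
\begin{equation}\label{eq:Pi}
\Pi_{k+1}=(1-\alpha)(W_k+d)+\alpha V_a^*(x_{k+1}).
\end{equation}
In \cite{xhd}, $\Pi_0$ is so large that the contraction constraint is inactive. We write $\Pi_0=\infty$.

\begin{center}
\begin{tabularx}{\linewidth}{X}
\toprule
\textbf{Algorithm 1: Online part of the LEMPC of \cite{xhd}}\\
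\midrule
Step 1. Set $k=0$ and $\Pi_0=\infty$, and measure $x_0$.\\
Step 2. Solve \eqref{eq:eco} and apply $u_k=u_{0|k}^*$ to the plant.\\
Step 3. Measure $x_{k+1}$ and compute $\Pi_{k+1}$ from \eqref{eq:aux} and \eqref{eq:Pi}. Increase $k$ by one and go to Step 2.\\
\bottomrule
\end{tabularx}
\end{center}

The error bound has to fit between the two terminal levels:
\begin{equation}\label{eq:small}
\alpha_N+c_EL^{N-1}\bar\mu\le\alpha_p.
\end{equation}
The last hypothesis concerns the economic optimizer.

\begin{assumption}\label{as:input}
There is $K_u\in\Kinf$ such that $\|u_{i|k}^*\|\le K_u(\|x_k\|)$ for all $i\in I_0^{N-1}$ whenever $x_k\in X_p$.
\end{assumption}

\begin{remark}\label{rem:reading}
Assumptions~\ref{as:term} and~\ref{as:input} collect Assumption 3 of \cite{xhd} and the standing conditions of its Section 4.2. In three places we read the statement of \cite{xhd} as its proof does; the equation numbers in this remark refer to that paper.
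(i) The ISS gain is a function of $\bar\mu$, as in (61), and the symbol $\bar e$ in (40) means $\bar\mu$, as in (56).
(ii) The smallness condition (47) of its Theorem 3 remains in force in its Theorem 4, whose proof starts from Theorem 3.
(iii) The input bound (37) is printed for $i\ge1$, but includes $i=0$, as in (59).
Section 5 shows that the statement would be false with a gain in $\bar\delta$ alone, without the smallness condition, or without $i=0$.
\end{remark}

\subsection{Stability analysis}

The next two theorems contain Theorems 3 and 4 of \cite{xhd}. Note that \eqref{eq:eco} is feasible at $k=0$ exactly when $x_0\in\XN$.

\begin{theorem}\label{thm:feas}
Suppose that Assumptions~\ref{as:err} and~\ref{as:term} and condition \eqref{eq:small} hold, and let $x_0\in\XN$. Then \eqref{eq:aux} and \eqref{eq:eco} are feasible at every $k\ge0$. In particular, $x_k\in\XN$ and $(x_k,u_k)\in\Z$. Moreover,
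\begin{equation}\label{eq:drop}
D_k:=W_k+d-W_{k+1}\ge\alpha\ell_k.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:eco} is feasible at time $k$, and write $v_i=u_{i|k}^*$ and $z_i=x_{i|k}^*$. Apply the unused inputs from the new state: $y_0=x_{k+1}$ and $y_{i+1}=\hat f(y_i,v_{i+1})$. We claim that
\begin{equation}\label{eq:tube}
\|y_i-z_{i+1}\|\le L^i\bar\mu=r_{i+1}-r_i,\qquad i\in I_0^{N-1}.
\end{equation}
For $i=0$ this is Assumption~\ref{as:err}. If it holds for some $i\le N-2$, then
\[
B(y_i,r_i)\times\{v_{i+1}\}\subseteq B(z_{i+1},r_{i+1})\times\{v_{i+1}\}\subseteq\Z_j\quad\text{for some }j.
\]
This gives $(y_i,v_{i+1})\in\bar\Z_i$, and \eqref{eq:lip} on the larger ball gives \eqref{eq:tube} for $i+1$.

The point $y=y_{N-1}$ lies in $X_p$. Otherwise the segment from $z_N$ to $y$ would contain a point $q\ne y$ with $E_a(q)=\alpha_p$, and then
\[
\alpha_p\le\alpha_N+c_E\|q-z_N\|<\alpha_N+c_EL^{N-1}\bar\mu,
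\]
contrary to \eqref{eq:small}. By \eqref{eq:term}, the sequence $(v_1,\dots,v_{N-1},\kappa(y))$ is therefore admissible at $x_{k+1}$, and
\[
V_a^*(x_{k+1})\le\sum_{i=0}^{N-2}L_a(y_i,v_{i+1})+E_a(y)\le W_k-\ell_k+d.
\]
In the last step each $y_i$ is replaced by $z_{i+1}$, which by \eqref{eq:tube} changes the total by at most $\chi\bar\mu=d$. Now \eqref{eq:Pi} gives
\[
V_a^*(x_{k+1})\le\Pi_{k+1}\le W_k+d-\alpha\ell_k.
\]
By the left inequality, the minimizer of \eqref{eq:aux} is feasible for \eqref{eq:eco} at time $k+1$. The right inequality gives \eqref{eq:drop}, because $W_{k+1}\le\Pi_{k+1}$. Induction on $k$ finishes the proof.
\end{proof}

To state the ISS bound, choose $R,\rho>0$ with $\Z\subseteq B(0,R)$ and $B(0,\rho)\subseteq X_p$. Define the $\Kinf$-functions
\begin{equation}
\begin{aligned}
\eta&=K_u+(1+R/\rho)\,\id, &\qquad \omega&=(N\gamma_1+N\gamma_2+c_E\,\id)\circ(c^N\eta),\\
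\psi&=\omega\circ(\alpha\gamma_0)^{-1}, & \sigma&=\gamma_0^{-1}\circ(\id+\psi).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:iss}
Suppose that Assumptions~\ref{as:err}--\ref{as:input} and condition \eqref{eq:small} hold. Then every closed-loop trajectory with $x_0\in\XN$ satisfies
\begin{equation}\label{eq:main}
\|x_k\|\le\sigma\Big(\chi\bar\mu+\frac{\omega(\|x_0\|)}{k+1}\Big),\qquad k\ge0.
\end{equation}
In particular, the closed-loop system is ISS in $\XN$ with respect to $\bar\mu$.
\end{theorem}

\begin{proof}
The state $x_k$ and all inputs $u_{i|k}^*$ have norm at most $\eta(\|x_k\|)$. For the inputs, use Assumption~\ref{as:input} if $\|x_k\|\le\rho$ and the bound $R$ otherwise. By \eqref{eq:growth}, $\|x_{i|k}^*\|\le c^i\eta(\|x_k\|)$ for $i\in I_0^N$. From \eqref{eq:La}, the bound $E_a(x)\le c_E\|x\|$ on $X_f$, and then \eqref{eq:drop}, we get
\begin{equation}\label{eq:upper}
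W_k\le\omega(\|x_k\|)\le\psi(D_k).
\end{equation}
Lemma~\ref{lem:avg} now gives
\[
\gamma_0(\|x_k\|)\le W_k\le(\id+\psi)\Big(d+\frac{\omega(\|x_0\|)}{k+1}\Big),
\]
which is \eqref{eq:main}. Since $\sigma(a+b)\le\sigma(2a)+\sigma(2b)$, the estimate \eqref{eq:iss} holds with $\beta(s,k)=\sigma\big(2\omega(s)/(k+1)\big)$ and $\gamma(s)=\sigma(2\chi s)$.
\end{proof}

This completes the proof of the main result.

\begin{remark}
Through $\Pi_k$, the cost $W_k$ depends on the past and need not be a function of $x_k$. This causes no difficulty, because Lemma~\ref{lem:avg} is about sequences. The rate in \eqref{eq:main} is not claimed to be sharp; \cite{xhd} asserts no rate.
\end{remark}

The probabilistic version \cite[Theorem 5]{xhd} follows by the sampling argument of that paper.

\begin{corollary}
Let $\mu^\star$ be a valid but unknown error bound, and let $a>0$. Let $\mu_1,\dots,\mu_{N_t}$ be independent, identically distributed test errors with $p=\Pr(\mu^\star-a\le\mu_1\le\mu^\star)>0$, and set $\bar\mu=a+\max_i\mu_i$. With probability at least $1-(1-p)^{N_t}$, the conclusions of Theorems~\ref{thm:feas} and~\ref{thm:iss} hold for every design that satisfies Assumptions~\ref{as:term} and~\ref{as:input} and condition \eqref{eq:small} with this $\bar\mu$.
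\end{corollary}

\begin{proof}
With probability $1-(1-p)^{N_t}$, some $\mu_i$ lies in $[\mu^\star-a,\mu^\star]$. Then $\bar\mu\ge\mu^\star$, so Assumption~\ref{as:err} holds.
\end{proof}

\subsection{Relaxation of the input bound}

The update \eqref{eq:Pi} pulls the contraction level toward $V_a^*$, which is small near the origin whatever the economic optimizer does. Lemma~\ref{lem:avg} turns this into a stronger theorem.

\begin{theorem}\label{thm:ext}
Suppose that Assumptions~\ref{as:err} and~\ref{as:term} and condition \eqref{eq:small} hold. Then the scheme is recursively feasible, and ISS in $\XN$ with respect to $\bar\mu$, in each of the following cases:

(a) the bound in Assumption~\ref{as:input} holds at $k=0$;

(b) Step 1 uses $\Pi_0=\lambda V_a^*(x_0)$ for a fixed $\lambda\ge1$.
\end{theorem}

\begin{proof}
In both cases \eqref{eq:eco} is feasible at $k=0$ for $x_0\in\XN$, so the proof of Theorem~\ref{thm:feas} applies.

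For $x\in X_p$, applying $\kappa$ for $N$ steps is admissible and costs at most $E_a(x)\le c_E\|x\|$, by \eqref{eq:term}; this bound is standard \cite{rmd}. Outside $X_p$ we have $\|x\|>\rho$, and every admissible sequence costs at most $M=N\gamma_1(R)+N\gamma_2(R)+\alpha_N$. Hence $V_a^*(x)\le C\|x\|$ on $\XN$, where $C=\max\{c_E,M/\rho\}$.

Put $U_k=W_k-\frac\alpha2\ell_k$ and $\tilde D_k=U_k+d-U_{k+1}$. Then $(1-\frac\alpha2)W_k\le U_k\le W_k$. By \eqref{eq:drop} and \eqref{eq:Pi}, respectively,
\begin{align*}
\tilde D_k&=D_k-\tfrac\alpha2\ell_k+\tfrac\alpha2\ell_{k+1}\ge\tfrac\alpha2\gamma_0(\|x_{k+1}\|),\\
\tilde D_k&\ge(1-\tfrac\alpha2)W_k+d-\Pi_{k+1}\ge\tfrac\alpha2W_k-\alpha C\|x_{k+1}\|.
\end{align*}
So $\tilde D_k\ge0$ and $U_k\le W_k\le\tilde\psi(\tilde D_k)$, where $\tilde\psi(s)=2s/\alpha+2C\gamma_0^{-1}(2s/\alpha)$. Lemma~\ref{lem:avg}, applied to $(U_k)$, gives
\[
\gamma_0(\|x_k\|)\le W_k\le2U_k\le2(\id+\tilde\psi)\Big(\chi\bar\mu+\frac{W_0}{k+1}\Big).
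\]
In case (a), $W_0\le\omega(\|x_0\|)$ as in \eqref{eq:upper}. In case (b), $W_0\le\lambda C\|x_0\|$. Either way we obtain an estimate of the form \eqref{eq:main}, and ISS follows as before.
\end{proof}

\section{Examples}

Two scalar examples justify the reading in Remark~\ref{rem:reading}. Both use $N=1$, the single cell $\Z=[-2,2]^2$, no external disturbance ($\bar\delta=0$), and the two-kernel predictor
\[
\hat f(x,u)=e^{-x^2-(u-1)^2}-e^{-x^2-(u+1)^2}.
\]
It satisfies $|\hat f|<1$ and vanishes exactly when $u=0$. Take $L_a=x^2+u^2$, $E_a=x^2$, $\kappa=0$, $\alpha_N=1$ and $\alpha_p=c_E=c_L=4$. Then Assumption~\ref{as:term} holds, and \eqref{eq:small} reads $\bar\mu\le3/4$. Every $u\in[-2,2]$ is admissible at every $x\in\XN=[-2,2]$.

\subsection{A biased predictor}

Let $f=\hat f+\varepsilon$, $\bar\mu=\varepsilon>0$ and $L_e=u^2$. The input $u=0$ is the unique minimizer of both $J_a$ and $J_e$. The controller therefore applies it, and Assumption~\ref{as:input} holds. If $\varepsilon\le3/4$, all hypotheses hold and $x_k=\varepsilon$ for every $k\ge1$, although $\bar\delta=0$. So the gain in \eqref{eq:iss} cannot be a function of $\bar\delta$ alone. If $\varepsilon>2$, only \eqref{eq:small} fails, and $x_1\notin\XN$. So that condition cannot be omitted.

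\subsection{An unrestricted first input}

Let $f=\hat f$, $\bar\mu=0$ and $L_e=u^2+x-\hat f(x,u)$. At steady states $L_e=u^2$, so the origin is the unique optimal one. Start Algorithm 1 at $x_0=0$. Since $\partial_uL_e(0,0)=-4/e\ne0$, it applies some $u_0\ne0$. Then $x_1\ne0$, which violates \eqref{eq:iss}. An input bound for $i\in I_1^{N-1}$ is vacuous here, so Assumption~\ref{as:input} must include $i=0$. The example also shows that Theorem~\ref{thm:ext} needs some condition at time zero.

\section{Conclusion}

Under the hypotheses used by Xiong, He and Du, recursive feasibility and ISS of their LEMPC follow from the classical shift argument, a linear growth estimate and an averaging lemma. The resulting ISS bound is explicit in the initial state, the time and the prediction error bound. Their hypothesis on the optimal inputs matters only at the first step, where a suitable initial contraction level can replace it.

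Since Lemma~\ref{lem:avg} involves only a sequence of costs, it may also be useful for disturbed versions of the variable-horizon schemes in \cite{filters}. We have not pursued this.

\end{document}
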